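# (1+ε)-Approximate Nuclear Norm Regularization with Entrywise Convex Losses in Nearly Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that minimizes $f(X)+\lambda\|X\|_*$ over $m\times n$ matrices, $m\ge n$, to within a factor $1+\epsilon$. It uses $O(mn^{\omega-1}\epsilon^{-2}\log^8(m/\epsilon))$ operations of exact real arithmetic, where $\omega<2.372$ is a matrix multiplication exponent. The loss $f$ may be any sum of nonnegative closed convex functions of the individual entries, provided that scalar proximal problems for these functions can be solved at unit cost. We assume nothing about Lipschitz constants, smoothness, $\lambda$, the rank of the solution, or the pattern of observed entries. For fixed $\epsilon$, the convex programs for matrix completion, robust PCA and maximum-margin matrix factorization therefore cost no more than a polylogarithmic number of dense matrix products. The standard first-order bound for this task is $O(\sqrt n/\epsilon)$ singular value decompositions. Our method updates one dual entry at a time under a hierarchy of proximal terms, and carries out all $mn$ updates of a sweep by recursive block elimination.

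## 1. Introduction

The subject of this paper is the convex program

$$F_{\rm opt}=\min_{X\in\mathbb R^{m\times n}}F(X),\qquad F(X)=\sum_{i,j}f_{ij}(X_{ij})+\lambda\|X\|_*. \tag{1}$$

Here $m\ge n$, $\lambda>0$, $\|X\|_*$ is the sum of the singular values of $X$, and each $f_{ij}:\mathbb R\to[0,\infty]$ is convex. Avron et al. (2012) call $f=\sum f_{ij}$ a *sum loss function*. Squared, absolute and hinge losses on any set of observed entries have this form. So do exact constraints on entries, since we allow infinite values.

When every entry is observed under the squared loss, one SVD solves (1). We ask how much more the general problem costs. We measure accuracy by the ratio $F(X)/F_{\rm opt}$, so that no dependence on the dimension can hide in the normalization of the data.

Existing general guarantees lose a polynomial factor in this measure. Avron et al. (2012) replace repeated SVDs by cheap updates that probe a few columns at a time, and state a running time of $O(mn^2\epsilon^{-2})$. Their error is additive. It scales with $(G+\lambda\sqrt r)\Delta$, where $G$ is a Lipschitz constant of $f$, $r$ bounds the rank of the iterates, and $\Delta\ge\|X_{\rm opt}\|_{\rm F}$. This scale can exceed $F_{\rm opt}$ by a factor of $\sqrt n$ or more, and it is infinite for exact constraints. The bounds for Soft-Impute (Mazumder et al., 2010), Frank–Wolfe (Jaggi & Sulovský, 2010) and later stochastic methods (Zhang et al., 2015; Garber, 2020) also depend on Lipschitz or smoothness constants. The primal–dual method of Chambolle & Pock (2011) needs no such constants. With tuned step sizes its error after $T$ iterations is $O(\lambda\sqrt n\|X_{\rm opt}\|_{\rm F}/T)$, so it reaches relative error $\epsilon$ with $O(\sqrt n/\epsilon)$ SVDs. Sketching can make the iterations of a first-order method cheaper (Carmon et al., 2019), but $\sqrt n$ iterations on a dense instance cost $mn^{3/2}$ just to touch the entries. Interior point methods reach high accuracy, in time about $n^{2\omega}$ for dense square completion problems (Huang et al., 2022).

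Faster algorithms are known in special settings. These include the fully observed squared loss (Avron et al., 2016), recovery of a low-rank matrix from random entries (Kelner et al., 2023), and semidefinite programs with positive semidefinite constraint matrices (Allen-Zhu et al., 2016). The last class does not cover the usual formulation of (1), in which the matrix that selects an entry of $X$ is indefinite.

This paper makes three contributions.

- For every nonnegative sum loss with scalar proximal access (Definition 1), we solve (1) to relative error $\epsilon$ in $O(mn^{\omega-1}\epsilon^{-2}\log^8(m/\epsilon))$ exact real operations (Theorem 2.7). To our knowledge, no bound within polylogarithmic factors of a matrix product was known, even for constant $\epsilon$ and exact matrix completion.
- The main step is a cyclic coordinate method that converges in $O(\epsilon^{-2}\log^5(m/\epsilon))$ sweeps (Theorem 2.5). The entries are the leaves of a binary tree of rectangles, and each rectangle containing the current entry contributes a proximal term. The same tree gives a fast implementation of a sweep.
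- We show that relative-error matrix completion is at least as hard as multiplying two orthogonal matrices to a corresponding relative error (Proposition 3.2). A smaller exponent for (1) would give a smaller exponent for that problem.

The algorithm stores dense matrices, does not exploit sparsity, and need not return a low-rank matrix. Its constants are large and we report no experiments. The result concerns the worst-case complexity of (1).

**Sources of the ideas.** Powers of a resolvent serve as spectral barriers in Batson et al. (2012) and Allen-Zhu et al. (2015). Sidford & Tian (2018) use local coordinate smoothness to speed up $\ell_\infty$ regression by randomized coordinate descent. Bregman proximal terms go back to Censor & Zenios (1992). Logarithmic bounds on triangular truncation appear in analyses of cyclic methods (Oswald & Zhou, 2015), although plain cyclic descent can be polynomially slower than randomized descent (Sun & Ye, 2021). Maintaining an inverse by recursion over rectangles is due to Harvey (2009), and reading matrix powers from a power series inverse follows Sankowski (2005). We believe the nested proximal terms and their analysis (Lemmas 2.3 and 2.4) are new.

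### 1.1. Preliminaries

We write $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, $\langle X,Y\rangle=\operatorname{trace}(X^\top Y)$, and $E_{ij}$ for the matrix with a single $1$ in position $(i,j)$. Let $N=m+n$. The *dilation* of $Y\in\mathbb R^{m\times n}$ is the symmetric $N\times N$ matrix

$$\widehat Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$

Its eigenvalues are $\pm\sigma_1(Y),\dots,\pm\sigma_n(Y)$ and $m-n$ zeros.

Fix any $\omega\in[2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. One may take $\omega<2.372$ (Alman et al., 2025). Positive definite matrices can be inverted within the same bound (Strassen, 1969). We count arithmetic operations and comparisons on exact real numbers.

**Definition 1** (Proximable Sum Loss)**.** *A function $f(X)=\sum_{ij}f_{ij}(X_{ij})$ is a* proximable sum loss *if each $f_{ij}:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous and finite somewhere, and if*

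$$\operatorname*{argmin}_{x}\Big\{f_{ij}(x)+\frac{(x-v)^2}{2\kappa}\Big\}\qquad\text{and}\qquad\min_x\{f_{ij}(x)+\lambda|x|\}$$

*can be computed in $O(1)$ operations for every $v\in\mathbb R$ and $\kappa>0$.*

For such a loss the minimum in (1) is attained, at a matrix $X_{\rm opt}$. Put

$$h_{ij}(y)=\sup_x\{-xy-f_{ij}(x)\},\qquad h(Y)=\sum_{ij}h_{ij}(Y_{ij}).$$

The function $h$ is closed and convex, never equals $-\infty$, and has $h(0)\le0$. If $\|Y\|_2\le\lambda$, then $-h(Y)\le F_{\rm opt}$. We also use the Fenchel equivalences

$$-y\in\partial f_{ij}(x)\iff-x\in\partial h_{ij}(y)\iff f_{ij}(x)=-xy-h_{ij}(y). \tag{2}$$

**Parameters.** We assume that $m\ge2$ and that $m,n$ are powers of two. This is arranged by padding with entries whose loss is identically zero. Padding preserves $F_{\rm opt}$, and deleting the padding from a solution does not increase its nuclear norm.

Let $0<\epsilon\le1$, and let $q$ be the least positive integer with $2^q\ge20Nq/\epsilon$. Set

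$$p=10q/\epsilon,\qquad L=\log_2(mn).$$

Then $10\le q=O(\log(m/\epsilon))$, $p\ge100/\epsilon$, and $4^q\ge4N^2p^2$.

**Scaling.** Let $\bar F=\sum_{ij}\min_x\{f_{ij}(x)+\lambda|x|\}$. Since $\|X\|_*\le\sum|X_{ij}|\le m\|X\|_*$, we have $F_{\rm opt}\le\bar F\le mF_{\rm opt}$. If $\bar F=0$, then $X=0$ is optimal. Otherwise put $c=\bar F/(\lambda mNp^2)$ and replace $f_{ij}(x)$ by $f_{ij}(cx)/(\lambda c)$ and $\lambda$ by $1$. The new objective is $F(cX)/(\lambda c)$, so relative errors are unchanged. We may therefore assume

$$\lambda=1,\qquad Np^2\le F_{\rm opt}\le N^2p^2. \tag{3}$$

## 2. Nested Proximal Sweeps

We work with the dual problem and replace its constraint $\|Y\|_2\le1$ by a barrier. For $s<1+\epsilon$ let

$$\psi(s)=\Big(\frac{\epsilon}{1+\epsilon-s}\Big)^{q},\qquad\varphi(s)=\psi(s)^2.$$

Both functions are positive, increasing and convex. We have $\varphi(1)=1$, $\varphi'(1)=p/5$ and $\varphi(1+\epsilon/2)=4^q$. Differentiation gives

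$$\varphi'(s)\ge\tfrac p5\varphi(s)\quad(s\ge1),\qquad\varphi''(s)\le p^2\varphi(s)\quad(s\le1+\tfrac{3\epsilon}4). \tag{4}$$

Define $P(Y)=\operatorname{trace}\varphi(\widehat Y)$ if $\|Y\|_2<1+\epsilon$, and $P(Y)=\infty$ otherwise. This is a closed convex function with $\langle Z,\nabla P(Y)\rangle=\operatorname{trace}(\widehat Z\varphi'(\widehat Y))$. The algorithm minimizes

$$\Phi(Y)=h(Y)+P(Y).$$

**Definition 2** (Divergence and Local Norm)**.** *For $Y,Y'$ in the domain of $P$, let*

$$D(Y',Y)=P(Y')-P(Y)-\langle\nabla P(Y),Y'-Y\rangle,$$

$$M(Y)=\psi(\widehat Y),\qquad\|Z\|_Y=\|\widehat ZM(Y)\|_{\rm F}.$$

Note that $\|M(Y)\|_{\rm F}^2=P(Y)$. The first lemma says that the divergence controls the change in both the local norm and the gradient.

**Lemma 2.1.** *Let $\|Y\|_2,\|Y'\|_2\le1+3\epsilon/4$, and write $D=D(Y',Y)$.*

1. $\|M(Y')-M(Y)\|_{\rm F}^2\le D$.
2. *For every $Z$,* $\;|\langle Z,\nabla P(Y')-\nabla P(Y)\rangle|\le p\sqrt{2D}\,(\|Z\|_Y+\|Z\|_{Y'})$.
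3. *If $\|Y'-Y\|_2\le1/(3p)$, then $D\le32p^2\|Y'-Y\|_Y^2$.*

*Proof.* Let $(s_k,\mathbf u_k)$ and $(s'_l,\mathbf v_l)$ be orthonormal eigensystems of $\widehat Y$ and $\widehat{Y'}$, and put $c_{kl}=\mathbf u_k^\top\mathbf v_l$. For any scalar function $\chi$,

$$\chi(\widehat{Y'})-\chi(\widehat Y)=\sum_{k,l}\big(\chi(s'_l)-\chi(s_k)\big)c_{kl}\,\mathbf u_k\mathbf v_l^\top. \tag{5}$$

The matrix $(c_{kl}^2)$ is doubly stochastic. Hence

$$D=\sum_{k,l}c_{kl}^2\,\beta(s'_l,s_k),\qquad\beta(s',s)=\varphi(s')-\varphi(s)-\varphi'(s)(s'-s).$$

Since $\psi$ is positive and convex,

$$\beta(s',s)=(\psi(s')-\psi(s))^2+2\psi(s)\big[\psi(s')-\psi(s)-\psi'(s)(s'-s)\big]\ge(\psi(s')-\psi(s))^2.$$

Together with (5) for $\chi=\psi$, this proves part 1.

By (4), $\varphi''\le\Lambda:=p^2(\varphi(s)+\varphi(s'))$ between $s$ and $s'$. Therefore

$$\beta(s',s)=\int_s^{s'}(\varphi'(u)-\varphi'(s))\,du\ge\frac1\Lambda\int_s^{s'}(\varphi'(u)-\varphi'(s))\varphi''(u)\,du=\frac{(\varphi'(s')-\varphi'(s))^2}{2\Lambda}.$$

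Now apply (5) with $\chi=\varphi'$, followed by the Cauchy–Schwarz inequality:

$$|\langle Z,\nabla P(Y')-\nabla P(Y)\rangle|\le p\sqrt{2D}\,\Big(\sum_{k,l}(\mathbf u_k^\top\widehat Z\mathbf v_l)^2\big(\varphi(s_k)+\varphi(s'_l)\big)\Big)^{1/2}.$$

The last sum equals $\|Z\|_Y^2+\|Z\|_{Y'}^2$, which proves part 2.

For part 3 take $Z=Y'-Y$. Part 1 gives $\|Z\|_{Y'}\le\|Z\|_Y+\|Z\|_2\sqrt D$. By convexity and part 2,

$$D\le\langle Z,\nabla P(Y')-\nabla P(Y)\rangle\le2p\sqrt{2D}\,\|Z\|_Y+\tfrac{\sqrt2}{3}D.$$

The claim follows because $\sqrt2/3<1/2$. ☐

The function $\Phi$ is closed and has bounded domain, so it has a minimizer $Y^\star$. Write $\gamma(Y)=\Phi(Y)-\Phi(Y^\star)$. We call $Y$ *admissible* if $\Phi(Y)\le\Phi(0)$.

**Lemma 2.2.** *Every admissible $Y$ satisfies*

$$\|Y\|_2\le1+\tfrac\epsilon2,\qquad-h(Y)\le(1+\tfrac\epsilon2)F_{\rm opt},\qquad\gamma(Y)\le2F_{\rm opt},\qquad P(Y)\le9\big(\gamma(Y)+F_{\rm opt}/p\big).$$

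*Proof.* Since $f\ge0$,

$$-h(Y)\le f(X_{\rm opt})+\langle X_{\rm opt},Y\rangle\le\max\{1,\|Y\|_2\}F_{\rm opt}.$$

We have $\Phi(0)\le N$ and $\|Y\|_2<2$. Thus

$$\varphi(\|Y\|_2)\le P(Y)\le N+2F_{\rm opt}\le3N^2p^2<\varphi(1+\epsilon/2).$$

This gives the first two claims. They apply to $Y^\star$ as well, so $\gamma(Y)\le N+\frac32F_{\rm opt}\le2F_{\rm opt}$.

Optimality of $Y^\star$ means $-\nabla P(Y^\star)\in\partial h(Y^\star)$. The subgradient inequality at $Y$ and at $0$ gives

$$D(Y,Y^\star)\le\gamma(Y),\qquad\langle\nabla P(Y^\star),Y^\star\rangle\le h(0)-h(Y^\star)\le\tfrac32F_{\rm opt}.$$

Every eigenvalue $s$ of $\widehat{Y^\star}$ satisfies $\frac p5\varphi(s)\le s\varphi'(s)+\frac p2$. For $s\ge1$ this follows from (4). For $-\frac32\le s<1$ it follows from $\varphi(s)\le1$ and $0<\varphi'(s)\le p/5$. Summing over the eigenvalues gives $\frac p5P(Y^\star)\le\frac32F_{\rm opt}+\frac{Np}2$, so $P(Y^\star)\le8F_{\rm opt}/p$ by (3). Finally, part 1 of Lemma 2.1 yields

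$$\sqrt{P(Y)}\le\sqrt{8F_{\rm opt}/p}+\sqrt{\gamma(Y)}\le3\sqrt{F_{\rm opt}/p+\gamma(Y)}.\qquad☐$$

### 2.1. The Basic Algorithm

We arrange the entries in a binary tree whose nodes are rectangles $I\times J$. The root is $[m]\times[n]$. A node with more than one entry is split by halving $I$ if $|I|\ge|J|$, and by halving $J$ otherwise. The leaves are single entries, all at depth $L$. The nodes at any one depth form a *grid*: the product of a partition of the rows and a partition of the columns.

A *sweep* visits the tree depth first and updates one entry of $Y$ at each leaf. Let $Y_A^-$ and $Y_A^+$ denote the whole matrix $Y$ when the sweep enters and leaves node $A$. Inside $A$ the sweep works on the objective

$$\Psi_A(Y)=\Phi(Y)+\frac1L\sum_{A'\supsetneq A}D(Y,Y_{A'}^-),$$

where the sum runs over the proper ancestors of $A$. Each ancestor thus pulls $Y$ back toward the value it had when that ancestor was entered. At a leaf, Algorithm 1 takes one proximal gradient step on $\Psi_A$. The step also produces an entry of a primal matrix $X$.

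**Algorithm 1** SWEEP$(A)$

- Set $Y_A^-\leftarrow Y$.
- **if** $A$ is not a leaf **then** call SWEEP on its first child and then on its second child.
- **else** let $A=\{(i,j)\}$, with proper ancestors $A_0,\dots,A_{L-1}$, and do the following.
  - $g\leftarrow2\nabla P(Y)_{ij}-\frac1L\sum_{d=0}^{L-1}\nabla P(Y_{A_d}^-)_{ij}$
  - $\kappa\leftarrow200p^2\|E_{ij}\|_Y^2$
  - **loop**
    - $x\leftarrow\operatorname{argmin}_\xi\{f_{ij}(\xi)+(\xi-g+\kappa Y_{ij})^2/(2\kappa)\}$
    - $\eta\leftarrow(x-g)/\kappa$
    - **if** $|\eta|\le1/(3p)$ **then** exit the loop **else** $\kappa\leftarrow2\kappa$
  - $Y_{ij}\leftarrow Y_{ij}+\eta$ and $X_{ij}\leftarrow x$

For a leaf $e$, let $g_e,\kappa_e,\eta_e$ be the final values of $g,\kappa,\eta$. We call $e$ *doubled* if $\kappa$ was doubled at least once. For a node $A$, put $b_A=D(Y_A^+,Y_A^-)$. The first property of a sweep is that its decrease pays for the movement inside every rectangle.

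**Lemma 2.3.** *A sweep started at an admissible $Y^-$ terminates, and all matrices $Y_A^\pm$ are admissible. Let $Y^+$ and $X$ be its results, and let $\delta=\Phi(Y^-)-\Phi(Y^+)$. Then $-X\in\partial h(Y^+)$, every doubled leaf has $|\eta_e|\ge1/(6p)$, and*

$$\frac1L\sum_{\text{nodes }A}b_A+\frac12\sum_{\text{leaves }e}\kappa_e\eta_e^2\le\delta. \tag{6}$$

*Proof.* We show by induction from the leaves that if $\Psi_A(Y_A^-)\le\Phi(0)$, then

$$\Psi_A(Y_A^-)-\Psi_A(Y_A^+)\ge\frac1L\sum_{C\subseteq A}b_C+\frac12\sum_{e\subseteq A}\kappa_e\eta_e^2. \tag{7}$$

Since $\Phi\le\Psi_A$, the hypothesis and (7) make $Y_A^-$ and $Y_A^+$ admissible.

Let $A=\{(i,j)\}$ be a leaf, and let $y$ be the old value of $Y_{ij}$. For each trial value of $\kappa$, optimality of $x$ says $-(y+\eta)\in\partial f_{ij}(x)$. By (2),

$$-x=-(g+\kappa\eta)\in\partial h_{ij}(y+\eta). \tag{8}$$

The subgradient inequality then gives

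$$h_{ij}(y+\eta)-h_{ij}(y)+g\eta\le-\kappa\eta^2. \tag{9}$$

The value $h_{ij}(y)$ is finite and $h_{ij}$ has an affine minorant. So (9) forces $\eta\to0$ as $\kappa\to\infty$, and the loop terminates.

If the leaf is doubled, let $\eta'$ be the rejected step for $\kappa/2$. Monotonicity of $\partial h_{ij}$ and (8) give $(\eta'/2-\eta)(\eta-\eta')\ge0$. Hence $\eta$ lies between $\eta'/2$ and $\eta'$, and $|\eta|\ge1/(6p)$.

A leaf has $L$ proper ancestors, so $\Psi_A-h$ equals $2P$ plus an affine function. Its partial derivative in entry $(i,j)$ at $Y_A^-$ is $g$. By (9),

$$\Psi_A(Y_A^-)-\Psi_A(Y_A^+)\ge\kappa\eta^2-2b_A.$$

We have $\|Y_A^+\|_2\le1+\epsilon/2+1/(3p)\le1+3\epsilon/4$, so part 3 of Lemma 2.1 applies. It gives $b_A\le\frac{32}{200}\kappa\eta^2\le\frac16\kappa\eta^2$. Thus $\kappa\eta^2-2b_A\ge\frac12\kappa\eta^2+b_A$, which proves (7) for a leaf.

Now let $A$ be internal. Both children have the objective $\Psi_A+\frac1LD(\cdot,Y_A^-)$. It equals $\Psi_A(Y_A^-)$ when the first child is entered, and by induction it is no larger when the second is entered. So (7) holds for both children. Their left sides add up to

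$$\Psi_A(Y_A^-)-\Psi_A(Y_A^+)-b_A/L,$$

which proves (7) for $A$.

At the root, $\Psi_A=\Phi$ and (7) is (6). Each entry is updated exactly once, so (8) gives $-X\in\partial h(Y^+)$. ☐

If $X$ were equal to $\nabla P(Y^+)$, then $Y^+$ would minimize $\Phi$. The difficulty is that the $mn$ entries of $X$ come from gradients at as many different points. The next lemma bounds the resulting discrepancy in the *nuclear* norm, with no polynomial loss in the dimension.

**Lemma 2.4.** *In the setting of Lemma 2.3,*

$$\|X-\nabla P(Y^+)\|_*\le41\,pL\sqrt\delta\,R,\qquad\text{where }R=\sqrt{P(Y^-)}+L\sqrt\delta.$$

*Proof.* Fix $Z$ with $\|Z\|_2\le1$. It suffices to bound $\langle Z,X-\nabla P(Y^+)\rangle$. Let $Z_A$ agree with $Z$ on the rectangle $A$ and vanish elsewhere. Let $\mathcal T_d$ be the set of nodes at depth $d$. For $A\in\mathcal T_d$ and $k\le d$, let $A(k)$ be the ancestor of $A$ at depth $k$, with $A(d)=A$.

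*Step 1: movement at each depth.* For $1\le d\le L$ put

$$\mu_d=\sum_{A\in\mathcal T_d}D(Y_A^-,Y_{A(d-1)}^-).$$

The term of a first child is zero. The term of a second child is $b_{A'}$, where $A'$ is its sibling. So (6) gives $\sum_d\mu_d\le L\delta$, and therefore

$$\sum_{d=1}^L\sqrt{\mu_d}\le L\sqrt\delta. \tag{10}$$

*Step 2: cutting $Z$ along a grid.* Because $\mathcal T_d$ is a grid, the matrix $\sum_{A\in\mathcal T_d}\widehat{Z_A}^{\,2}$ is block diagonal. Its blocks are $(ZZ^\top)_{I,I}$ for the row sets $I$ of the grid and $(Z^\top Z)_{J,J}$ for the column sets $J$. Each block has spectral norm at most $1$. Hence every matrix $H$ with $N$ rows satisfies

$$\sum_{A\in\mathcal T_d}\|\widehat{Z_A}H\|_{\rm F}^2\le\|H\|_{\rm F}^2. \tag{11}$$

*Step 3: the same bound with changing local norms.* We claim that for $k\le d$,

$$\Big(\sum_{A\in\mathcal T_d}\|Z_A\|_{Y^-_{A(k)}}^2\Big)^{1/2}\le R. \tag{12}$$

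For $C\in\mathcal T_l$ with $l\ge1$, let $H_C=M(Y_C^-)-M(Y_{C(l-1)}^-)$. Then

$$M(Y^-_{A(k)})=M(Y^-)+\sum_{l=1}^kH_{A(l)}.$$

Group the nodes of $\mathcal T_d$ by their ancestor $C$ at depth $l$, and apply (11) to each group. With part 1 of Lemma 2.1, this gives

$$\sum_{A\in\mathcal T_d}\|\widehat{Z_A}H_{A(l)}\|_{\rm F}^2\le\sum_{C\in\mathcal T_l}\|H_C\|_{\rm F}^2\le\mu_l.$$

By (11) and the triangle inequality, the left side of (12) is at most $\|M(Y^-)\|_{\rm F}+\sum_l\sqrt{\mu_l}$. Now (10) proves the claim.

*Step 4: decomposing $X$.* Fix a leaf $e$, and let $\Gamma_d$ be entry $e$ of $\nabla P(Y^-_{e(d)})$. Then

$$g_e=\Gamma_L+\frac1L\sum_{d=0}^{L-1}(\Gamma_L-\Gamma_d)=\Gamma_0+\sum_{d=1}^L\Big(1+\frac dL\Big)(\Gamma_d-\Gamma_{d-1}).$$

Entry $e$ of $X$ is $g_e+\kappa_e\eta_e$. Writing $z_e$ for entry $e$ of $Z$, we obtain

$$\begin{aligned}\langle Z,X-\nabla P(Y^+)\rangle={}&\sum_{d=1}^L\Big(1+\frac dL\Big)\sum_{A\in\mathcal T_d}\big\langle Z_A,\nabla P(Y_A^-)-\nabla P(Y^-_{A(d-1)})\big\rangle\\&+\big\langle Z,\nabla P(Y^-)-\nabla P(Y^+)\big\rangle+\sum_e\kappa_e\eta_ez_e.\end{aligned}$$

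*Step 5: bounding the three terms.* By part 2 of Lemma 2.1, Cauchy–Schwarz and (12), the inner sum at depth $d$ is at most $2Rp\sqrt{2\mu_d}$. By (10), the first term is at most $4\sqrt2\,pL\sqrt\delta\,R$.

For the second term, (6) gives $D(Y^+,Y^-)\le L\delta$. By part 1 of Lemma 2.1, both $\|Z\|_{Y^-}$ and $\|Z\|_{Y^+}$ are at most $R$. By part 2, the second term is at most $2\sqrt2\,p\sqrt{L\delta}\,R$.

For the third term, first consider the leaves that are not doubled. They satisfy $\kappa_ez_e^2=200p^2\|Z_e\|^2_{Y_e^-}$. By Cauchy–Schwarz, (6) and (12), they contribute at most

$$\sqrt{2\delta}\cdot\sqrt{200}\,pR=20p\sqrt\delta\,R.$$

A doubled leaf satisfies $\kappa_e|\eta_ez_e|\le6p\kappa_e\eta_e^2$. By (6), these leaves contribute at most $12p\delta\le12p\sqrt\delta\,R$.

Since $6\sqrt2+32<41$, the lemma follows. ☐

The complete method repeats the sweep and averages the primal matrices.

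**Algorithm 2** NESTED-SWEEPS

**Input:** a proximable sum loss scaled as in (3), and $\epsilon\in(0,1]$

- $T_1\leftarrow\lceil(215pL)^2\rceil$, $\;T_0\leftarrow\lceil5T_1\ln(3p)\rceil$, $\;Y^{(0)}\leftarrow0$
- **for** $t=1$ **to** $T_0+T_1$: run SWEEP on the root, starting from $Y^{(t-1)}$, to obtain $Y^{(t)}$ and $X^{(t)}$
- Return $\bar X=\frac1{T_1}\sum_{t>T_0}X^{(t)}$ and $\bar Y=Y^{(T_0+T_1)}/(1+\epsilon/2)$

**Theorem 2.5.** *Algorithm 2 makes $O(\epsilon^{-2}\log^5(m/\epsilon))$ sweeps. Its output satisfies*

$$F(\bar X)\le(1+\epsilon)F_{\rm opt},\qquad\|\bar Y\|_2\le1,\qquad-h(\bar Y)\ge(1-\epsilon)F_{\rm opt}.$$

*Proof.* The number of sweeps is $O(p^2L^2\log p)$, which is within the stated bound. By Lemma 2.3, all $Y^{(t)}$ are admissible. Put

$$\gamma_t=\gamma(Y^{(t)}),\qquad\delta_t=\gamma_{t-1}-\gamma_t\ge0,\qquad\rho_t=\|X^{(t)}-\nabla P(Y^{(t)})\|_*,\qquad\theta=F_{\rm opt}/p.$$

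Lemmas 2.2 and 2.4 and the inequality $a\sqrt{\delta u}\le u/12+3a^2\delta$ give

$$\rho_t\le123\,pL\sqrt{\delta_t(\gamma_{t-1}+\theta)}+41\,pL^2\delta_t\le\frac{\gamma_{t-1}+\theta}{12}+T_1\delta_t. \tag{13}$$

*The dual gap contracts.* The matrix $\nabla P(Y^{(t)})-X^{(t)}$ is a subgradient of $\Phi$ at $Y^{(t)}$, and $\|Y^{(t)}-Y^\star\|_2\le3$. Hence $\gamma_t\le3\rho_t$. Substituting (13) and rearranging,

$$\gamma_t-\frac\theta3\le\frac{3T_1+1/4}{3T_1+1}\Big(\gamma_{t-1}-\frac\theta3\Big).$$

The factor is at most $1-1/(5T_1)$, and $\gamma_0\le2p\theta$. Therefore $\gamma_t\le\theta$ for all $t\ge T_0$. Averaging (13) over the last $T_1$ sweeps now gives

$$\frac1{T_1}\sum_{t>T_0}\rho_t\le\frac\theta6+\gamma_{T_0}\le\frac{7\theta}6. \tag{14}$$

*The primal value.* Let $Y=Y^{(t)}$ have reduced SVD $U\operatorname{diag}(\sigma_k)V^\top$. Then $\nabla P(Y)=U\operatorname{diag}(w_k)V^\top$, where $w_k=\varphi'(\sigma_k)-\varphi'(-\sigma_k)\in[0,\varphi'(\sigma_k)]$. By (3),

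$$\|\nabla P(Y)\|_*-\langle\nabla P(Y),Y\rangle=\sum_k(1-\sigma_k)w_k\le n\varphi'(1)\le\theta/10.$$

By (2) and Lemma 2.3, $f(X^{(t)})=-h(Y)-\langle X^{(t)},Y\rangle$. Since $\|Y\|_2\le3/2$,

$$F(X^{(t)})=-h(Y)+\|X^{(t)}\|_*-\langle X^{(t)},Y\rangle\le-h(Y^{(t)})+\frac\theta{10}+\frac52\rho_t. \tag{15}$$

Average (15), and use (14), Lemma 2.2 and the convexity of $F$. This gives

$$F(\bar X)\le(1+\epsilon/2)F_{\rm opt}+4\theta\le(1+\epsilon)F_{\rm opt}.$$

*The dual value.* Choose $t>T_0$ with $\rho_t\le7\theta/6$. Then (15) gives $-h(Y^{(t)})\ge F_{\rm opt}-4\theta$, and Lemma 2.2 gives $P(Y^{(t)})\le18\theta$. Thus

$$-h(Y^{(T_0+T_1)})\ge-\Phi(Y^{(T_0+T_1)})\ge-\Phi(Y^{(t)})\ge F_{\rm opt}-22\theta\ge(1-\epsilon/4)F_{\rm opt}.$$

Since $h$ is convex and $h(0)\le0$, we get $-h(\bar Y)\ge\frac{1-\epsilon/4}{1+\epsilon/2}F_{\rm opt}\ge(1-\epsilon)F_{\rm opt}$. The bound $\|\bar Y\|_2\le1$ follows from Lemma 2.2. ☐

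### 2.2. Running a Sweep by Block Elimination

Evaluating $\nabla P$ from scratch at each of the $mn$ leaves would be far too slow. However, while the sweep is inside a rectangle, it needs only the part of a resolvent indexed by the rows and columns of that rectangle.

**Lemma 2.6.** *A sweep from an admissible matrix can be carried out exactly in $O(mn^{\omega-1}\log^3(m/\epsilon))$ operations and $O(mn+qn^2)$ words of memory.*

*Proof.* Let $z$ be a formal variable and $\zeta=1+\epsilon-z$. All series below are taken modulo $z^{2q+1}$. Define

$$\mathcal R(z)=(\zeta\mathrm I-\widehat Y)^{-1}=\sum_{k\ge0}z^k\big((1+\epsilon)\mathrm I-\widehat Y\big)^{-k-1}.$$

The coefficient of $z^{2q-1}$ is $\epsilon^{-2q}\varphi(\widehat Y)$, and the coefficient of $z^{2q}$ is $\epsilon^{-2q}\varphi'(\widehat Y)/(2q)$. Algorithm 1 uses $P$ only through

$$\nabla P(Y)_{ij}=2\varphi'(\widehat Y)_{i,m+j},\qquad\|E_{ij}\|_Y^2=\varphi(\widehat Y)_{ii}+\varphi(\widehat Y)_{m+j,m+j}.$$

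For a node $I\times J$, let $S=I\cup(m+J)$. The principal submatrix $\mathcal R_S$ determines both quantities on the whole rectangle. Each node passes to its children the sum of the gradients recorded so far on the path from the root, restricted to their rectangles. This costs $O(mn)$ per depth, and the full matrices $Y_A^-$ are never stored.

Multiplying two $k\times k$ matrix series costs $O(q^2k^\omega)$. So does inverting one whose constant term is positive definite, by solving for the coefficients in order.

*Nodes with $|I|\ge n$.* These have $J=[n]$. We maintain $W=Y^\top Y$, refreshing it in $O(n^\omega)$ operations whenever an $n\times n$ node is finished. On entering a node with $|I|\ge n$, we compute $\mathcal H=(\zeta^2\mathrm I-W)^{-1}$. Its constant term is positive definite because $Y$ is admissible. Direct multiplication verifies that

$$\mathcal R=\begin{pmatrix}\zeta^{-1}(\mathrm I+Y\mathcal HY^\top)&Y\mathcal H\\\mathcal HY^\top&\zeta\mathcal H\end{pmatrix}.$$

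If $|I|>n$, we form only the rows $I$ of $Y\mathcal H$, which give the gradient on the rectangle. If $|I|=n$, we form all of $\mathcal R_S$. The cost is $O(q^2|I|n^{\omega-1})$ per node, and so $O(q^2mn^{\omega-1})$ per depth.

*Nodes inside an $n\times n$ node.* Such a node receives the current $\mathcal R_S$ and hands a principal submatrix to its first child. Suppose that child changes $Y$ by $\Delta$. Then $\widehat\Delta$ is supported on $S\times S$. The matrix $(\mathcal R_S)^{-1}$ is the Schur complement of $\zeta\mathrm I-\widehat Y$ onto $S$, so the new value of $\mathcal R_S$ is

$$\big((\mathcal R_S)^{-1}-\widehat\Delta_{S,S}\big)^{-1}.$$

Both series being inverted have positive definite constant terms, because the old and new $Y$ are admissible. The node computes this expression and hands a principal submatrix to its second child.

These rectangles have aspect ratio at most $2$. A depth with $|S|=k\le2n$ therefore has $O(mn/k^2)$ nodes, and costs $O(q^2mnk^{\omega-2})=O(q^2mn^{\omega-1})$.

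*Leaves.* Initially $\kappa\ge200p^2(\epsilon/4)^{2q}$, since $\varphi\ge(\epsilon/4)^{2q}$ on the spectrum of $\widehat Y$. At a doubled leaf, Lemmas 2.2 and 2.3 give $\kappa_e/(72p^2)\le\delta\le2F_{\rm opt}$. By (3), each leaf makes $O(\log^2(m/\epsilon))$ proximal calls.

Summing over the $L+1$ depths gives the operation count. Only the nodes on the current path hold data, and their sizes decrease geometrically. This gives the memory bound. ☐

Combining Theorem 2.5 with Lemma 2.6, and undoing the padding and scaling, proves the main result.

**Theorem 2.7.** *Let $f$ be a proximable sum loss on $\mathbb R^{m\times n}$, where $m\ge n$ and $m\ge2$. Let $\lambda>0$ and $0<\epsilon\le1$. A deterministic algorithm using*

$$O\big(mn^{\omega-1}\epsilon^{-2}\log^8(m/\epsilon)\big)$$

*exact real operations and $O(mn+n^2\log(m/\epsilon))$ words of memory returns matrices $X$ and $Y$ with*

$$F(X)\le(1+\epsilon)F_{\rm opt},\qquad\|Y\|_2\le\lambda,\qquad-h(Y)\ge(1-\epsilon)F_{\rm opt}.$$

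**Role of the tree.** The analysis needs the nodes at each depth to form a grid, which gives (11). The implementation needs consecutive updates to share rows and columns, so that $k^2$ of them involve only $O(k)$ indices of the resolvent. Sampling entries independently would destroy the second property. The proximal terms are what let us prove convergence for the fixed order.

**Output.** The matrix $Y$ certifies the quality of $X$, since $-h(Y)\le F_{\rm opt}\le F(X)$. The value $F(X)$ is finite, so every constraint encoded in the loss holds exactly.

## 3. Application: Matrix Completion and Robust PCA

Let $\Omega\subseteq[m]\times[n]$ be an arbitrary set of positions with observed values $Z_{ij}$, and set $f_{ij}\equiv0$ outside $\Omega$. The table lists four standard losses on an observed value $z$, together with the two quantities required by Definition 1.

| Problem | Loss at $x$ | Proximal point at $(v,\kappa)$ | $\min_x\{f_{ij}(x)+\lambda\lvert x\rvert\}$ |
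|---|---|---|---|
| Exact completion (Candès & Recht, 2009) | $0$ if $x=z$, else $\infty$ | $z$ | $\lambda\lvert z\rvert$ |
| Noisy completion (Mazumder et al., 2010) | $\frac12(x-z)^2$ | $\frac{v+\kappa z}{1+\kappa}$ | $\frac12z^2-\frac12(\lvert z\rvert-\lambda)_+^2$ |
| Robust PCA (Candès et al., 2011) | $\lvert x-z\rvert$ | $z+\operatorname{sign}(v-z)(\lvert v-z\rvert-\kappa)_+$ | $\min\{1,\lambda\}\lvert z\rvert$ |
| Maximum margin, $z=\pm1$ (Srebro et al., 2004) | $(1-zx)_+$ | $v+z\min\{\kappa,(1-zv)_+\}$ | $\min\{1,\lambda\}$ |

**Corollary 3.1.** *Theorem 2.7 applies to each of these four problems, for all $\Omega$, $Z$ and $\lambda$. In particular, given any partially specified $n\times n$ matrix, a completion whose nuclear norm is within a factor $1+\epsilon$ of the minimum can be found in $O(n^\omega\epsilon^{-2}\log^8(n/\epsilon))$ exact real operations.*

Rescaling entries preserves proximable sum losses of these types. The same bound therefore holds for the weighted penalty $\|D_1XD_2\|_*$, with any positive diagonal matrices $D_1$ and $D_2$.

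**Is matrix multiplication necessary?** We have no superquadratic lower bound. However, approximate completion already performs an approximate matrix product.

**Proposition 3.2.** *Let $Q_1,Q_2$ be orthogonal $n\times n$ matrices and let $0<\epsilon\le1$. Suppose that*

$$X=\begin{pmatrix}\mathrm I&Q_2\\Q_1&C\end{pmatrix}$$

*has nuclear norm within a factor $1+\epsilon$ of the minimum over all choices of $C$. Then*

$$\|C-Q_1Q_2\|_*\le\sqrt{12\epsilon}\,\|Q_1Q_2\|_*.$$

*Proof.* Multiply $X$ by $\operatorname{diag}(\mathrm I,Q_1^\top)$ on the left and by $\operatorname{diag}(\mathrm I,Q_2^\top)$ on the right. This preserves the nuclear norm and gives

$$X'=\begin{pmatrix}\mathrm I&\mathrm I\\\mathrm I&V\end{pmatrix},\qquad V=Q_1^\top CQ_2^\top.$$

Choose an orthogonal $Q$ with $\langle Q,\mathrm I-V\rangle=\|\mathrm I-V\|_*=\|C-Q_1Q_2\|_*$. Whenever $a^2+b^2=1$, the matrix

$$\begin{pmatrix}aQ^\top&b\mathrm I\\b\mathrm I&-aQ\end{pmatrix}$$

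is orthogonal, and its inner product with $X'$ is $2bn+a\|C-Q_1Q_2\|_*$. Maximizing over $a$ and $b$ gives

$$\|X\|_*^2\ge4n^2+\|C-Q_1Q_2\|_*^2.$$

The choice $C=Q_1Q_2$ has nuclear norm $2n$. Hence $\|C-Q_1Q_2\|_*^2\le4n^2(2\epsilon+\epsilon^2)\le12\epsilon n^2$. The claim follows since $\|Q_1Q_2\|_*=n$. ☐

Consequently, if completion could be solved in $O(n^\alpha)$ operations for every fixed $\epsilon$, then orthogonal matrices could be multiplied in $O(n^\alpha)$ operations to every fixed relative error in the nuclear norm.
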